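# On the Rate of Exchange between Complexity and Credibility in Boolean Networks

Claude

*Autonomous unpublished manuscript*

A Boolean network of $k$ gates can be chosen in about $k^k$ ways, and the usual link between complexity and credibility discounts its successes by that factor. This paper shows that the discount is asymptotically right, in the exponent, for every test of fit that depends only on the pattern of errors. Let $A$ be any nonempty family of labelings of any subset of $\{0,1\}^N$, and let $k\ge N(\log k)^9$. Adding to $A$, modulo 2, the networks of at most $k$ AND, OR and NOT gates multiplies the odds that a random labeling lies in the family by at least $(k/O(\log^2k))^k$. This extends the Shannon–Lupanov law, for almost all labelings, from exact or approximate agreement to arbitrary tests of this kind. We also show that for large $N$, until the capacity reaches $2^N$, any $k$ additional gates raise it by more than $k\log(k/N^8)-2$ observations. For networks of superpolynomial size $c\le 2^N/4N$, the probability of ambiguous generalization is $O(\varepsilon)$ on average over the first $c^{1-\varepsilon+o(1)}$ observations beyond capacity and over sizes between $c$ and $2c$.

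INDEX TERMS: Inductive inference, circuit complexity, credibility, capacity, ambiguous generalization, Shannon–Lupanov theorem, expansion.

## 1 INTRODUCTION

Dyson [1] recalls Fermi dismissing a calculation with a remark of von Neumann's:

> "With four parameters I can fit an elephant, and with five I can make him wiggle his trunk."

The second half of the remark asserts that added complexity buys added freedom, whatever has been fitted already. The theory of induction supplies only the opposite inequality. If a fixed model passes a test by accident with probability $\alpha$, then one of $M$ models passes with probability at most $M\alpha$. Pearl [2] built his connection between complexity and credibility on such counts, as did the later Occam theorems [3]. For networks of $k$ gates, $\log M$ is about $k\log k$.

The count can be far from the truth. A perceptron with $d$ features produces roughly $(n/d)^d$ labelings of $n\gg d$ points in general position. The test of agreeing with the data on $4d$ designated points has $\alpha=2^{-4d}$, so $M\alpha$ is enormous. Yet by Cover's theorem [4] the test is almost never passed on random data. We prove that no test on the pattern of errors does this to networks of slightly more than linear size.

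The count was known to be right for particular tests. Lupanov [5] treated agreement on the whole cube, Sholomov [6] agreement on a subset, and Pippenger [7] agreement up to a given fraction of errors. Andreev, Clementi and Rolim [8] found the order of magnitude for agreement slightly better than chance. Each construction uses the form of its test.

Much less was known about the value of $k$ gates added to a family of unknown structure, such as the functions of complexity at most $c$. Subtracting two asymptotic counts gives nothing when $k$ is below $c/\log c$. One may change a single entry of the truth table with $O(N)$ gates, as in [9, 10, 11], but this gains at most $O(k)$ bits. One may add a small-bias function [12]; the construction of Miles and Viola [13] then gains $k/\mathrm{polylog}\,k$ bits. We obtain $(1-o(1))k\log k$ bits for every family with room to grow by that much, and no family can gain more.

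This gap affects Pearl's analysis in two places. He interprets his asymptotic formula for capacity as giving the value of one more gate, which an asymptotic formula does not determine. He also leaves open the behavior of ambiguous generalization beyond capacity, because his estimates control ratios and not differences.

Section 2 fixes the notation. Section 3 proves the main theorem for a fixed set of experimental conditions. Section 4 extends it to random conditions and applies it to these two questions.

Several tools are borrowed. Storing short codewords in a table and decoding them with one shared network is Lupanov's principle of local coding [14]. Cutting a source at data-dependent points appears in Ta-Shma's work on extractors [15]. Section 4 uses the swap-or-not shuffle [16] and an entropy argument in the manner of Morris [17]. The main new step is to cut an arbitrary family into intervals that each lack the same amount of information, and to supply that information almost without loss.

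## 2 FORMAL NOTATION FOR NETWORKS, TESTS AND EVIDENCE

Logarithms are binary, $H$ denotes entropy, and implied constants are absolute. A *network* on $N$ variables is a circuit of binary AND and OR gates and NOT gates; this is Pearl's language $L^3$. Let $C(g)$ be the least number of gates computing $g$, and let $I_k=\{g:C(g)\le k\}$. A sum modulo 2 costs four gates, so
$$C(f\oplus g)\le C(f)+C(g)+4. \tag{1}$$
The standard count [2, Eq. 11] gives
$$\log|I_k|\le k(\log k+O(1))\qquad(k\ge N). \tag{2}$$

Fix a set $X\subseteq\{0,1\}^N$ of $n$ experimental conditions. For $A\subseteq\{0,1\}^X$ and a set $P$ of Boolean functions, write $A\oplus P=\{y\oplus g|_X:y\in A,\ g\in P\}$.

DEFINITION 1. If a subset $A$ of a finite space occupies a fraction $\mu(A)$ of it, its *odds* and its *deficiency* are
$$\operatorname{odds}(A)=\frac{\mu(A)}{1-\mu(A)},\qquad \operatorname{def}(A)=-\log\mu(A).$$

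The whole space has infinite odds. We shall use two elementary facts. Enlarging a set multiplies its odds by at least the factor by which it multiplies its size. The odds of two disjoint nonempty sets have product at most 1.

The family $A$ has two readings. It may consist of the predictions of some language, and then $A\oplus I_k$ is that language amended by corrections of $k$ gates. It may also be a *test of fit*, listing the acceptable patterns of errors. Then $\mu(A)$ is the probability that a fixed model passes on uniformly random labels, and $\mu(A\oplus I_k)$ is the probability that some model in $I_k$ passes. Under either reading,
$$\mu(A\oplus I_k)\le|I_k|\,\mu(A). \tag{3}$$

In Section 4 the conditions are random too. An *evidence* of length $n$ is a map $e:\{0,1\}^N\to\{0,1,*\}$ with exactly $n$ values other than $*$. Let $\Omega_n$ be the set of these maps. The complexity $C(e)$ is the least complexity of a function agreeing with the $n$ specified values.

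DEFINITION 2 (after Pearl [2]). Let $s(n,c)$ be the fraction of $e\in\Omega_n$ with $C(e)\le c$. The *capacity* $n_c$ is the largest $n\le2^N$ with $s(n,c)\ge1/2$. Choose uniformly an $e\in\Omega_n$ with $C(e)\le c$, and then an unspecified point. The *probability of ambiguity* $P_a(n,c)$ is the probability that both ways of labeling this point leave the complexity at most $c$.

An ambiguous point has two admissible labels and any other point has one. Hence, as in [2],
$$\frac{s(n+1,c)}{s(n,c)}=\frac{1+P_a(n,c)}2. \tag{4}$$

## 3 COMPLEXITY AND THE ODDS OF AN ACCIDENTAL FIT

THEOREM 1. *There is an absolute constant $K$ with the following property. Put*
$$\gamma(k)=k(\log k-2\log\log k-K).$$
*For every $X\subseteq\{0,1\}^N$, every nonempty $A\subseteq\{0,1\}^X$, and every integer $k\ge2$ with $k\ge N(\log k)^9$,*
$$\operatorname{odds}(A\oplus I_k)\ \ge\ 2^{\gamma(k)}\operatorname{odds}(A). \tag{5}$$

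In particular,
$$\mu(A\oplus I_k)\ge\frac{2^{\gamma(k)}\mu(A)}{1+2^{\gamma(k)}\mu(A)}. \tag{6}$$
Together with (2) and (3), this determines the size of the amended family from the size of $A$ alone:
$$\log|A\oplus I_k|=\min\{n,\ \log|A|+k\log k\}+O(k\log\log k).$$

Some lower bound on $k$ is necessary. A network with fewer than $N-1$ gates ignores a variable, so it has an even number of ones on the cube. Adding such networks does not enlarge the family of labelings of odd weight.

### A family of corrections

Let $m=2\cdot3^l\ge8N$ and $b=2m-2N-2$, so that $b\ge3m/2$. Represent $F=GF(2^m)$ by binary polynomials in $T$ modulo $T^m+T^{m/2}+1$, which is irreducible [18]. Regard $\{0,1\}^N$ as a subset of $F$ by padding with zeros. For a *seed* $(a,z)\in F^2$ define
$$G_{a,z}(x)=\langle a,(x+z)^{-1}\rangle,$$
where $0^{-1}=0$ and the brackets denote the inner product modulo 2. This is the generator of [13].

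The *bias* of a random function $G$ is the maximum of $|E(-1)^{\sum_{x\in S}G(x)}|$ over nonempty sets $S$.

LEMMA 1. *With a uniform seed, $G_{a,z}$ has bias at most $2^{-b/2}$. The map $(a,z,x)\mapsto G_{a,z}(x)$ has complexity $O(m\log^3m)$.*

*Proof.* For nonempty $S\subseteq\{0,1\}^N$, averaging over $a$ shows that the expectation above equals the probability that
$$\sum_{x\in S}(x+z)^{-1}=0. \tag{7}$$
For $z\notin S$ the sum is $Q'(z)/Q(z)$, where $Q(z)=\prod_{x\in S}(z+x)$. Since $Q$ has simple roots, $Q'$ is a nonzero polynomial. Thus (7) has fewer than $2|S|\le2^{N+1}$ solutions, and the bias is at most $2^{N+1-m}=2^{-b/2}$.

Multiplication in $F$ costs $O(m\log m\log\log m)$ gates [19]. Since $T^{3m/2}=1$, raising to a power $2^j$ permutes exponents modulo $3m/2$ and then requires a reduction costing $O(m)$ gates. The identity
$$w^{2^{i+j}-1}=(w^{2^i-1})^{2^j}w^{2^j-1}$$
yields $w^{-1}=(w^{2^{m-1}-1})^2$ in $O(\log m)$ such operations, as in [20]. ∎

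LEMMA 2. *Let $G$ be a random element of $\{0,1\}^J$ with bias at most $\varepsilon$.*

*(i) If $Y$ is independent of $G$ and is supported on a set of density at most $\delta$, then*
$$H(Y\oplus G)\ge H(Y)-\log(\delta+\varepsilon^2).$$

*(ii) If $\mu(A)\mu(B)>\varepsilon^2$, then $A\oplus g$ meets $B$ for some value $g$ of $G$.*

*Proof.* Let $\mathcal T$ be convolution with the law of $G$. It is symmetric, fixes the constants, and has norm at most $\varepsilon$ on their orthogonal complement.

For (i), let $\phi$ and $\psi$ be the laws of $Y$ and $Z=Y\oplus G$. With the unnormalized inner product, the inequalities of Jensen and Cauchy–Schwarz give
$$H(Z)-H(Y)=-2E\log\sqrt{\frac{\psi(Z)}{\phi(Y)}}\ \ge\ -2\log\langle \mathcal T\sqrt\phi,\sqrt\psi\rangle\ \ge\ -\log\|\mathcal T\sqrt\phi\|^2 .$$
The constant component of the unit vector $\sqrt\phi$ has squared length $2^{-|J|}(\sum\sqrt\phi)^2\le\delta$. Hence $\|\mathcal T\sqrt\phi\|^2\le\delta+\varepsilon^2$.

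Part (ii) is the usual mixing inequality:
$$2^{-|J|}\langle1_B,\mathcal T1_A\rangle\ge\mu(A)\mu(B)-\varepsilon\sqrt{\mu(A)\mu(B)}>0.\qquad∎$$

A single function $G_{a,z}$ uses its seed efficiently, but it spends many gates on each bit of the seed. We therefore use one evaluating network for many seeds.

Order $\{0,1\}^N$ lexicographically. Let $P_r$ be the set of functions that agree with some $G_{a_j,z_j}$ on each of $r$ disjoint, possibly empty, intervals and vanish elsewhere. The zero function belongs to $P_r$.

LEMMA 3. *If $2rN\le m$, then for every nonempty $A\subseteq\{0,1\}^X$,*
$$\operatorname{def}(A\oplus P_r)\le\max\{\operatorname{def}(A)-2mr,\ 0\}+4m .$$

*Proof.* Put $t=\operatorname{def}(A)$, and list the points of $X$ in increasing order. For $y\in A$ let
$$D_i(y)=i+\log\frac{|\{y'\in A:\ y'\text{ and }y\text{ agree in the first }i\text{ places}\}|}{|A|}.$$
Then $D_0=0$, $D_n=t$, and $D_{i+1}\le D_i+1$.

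Let $r'=\min\{r,\lfloor t/(b+1)\rfloor\}$. For $0\le j\le r'$, let $\ell_j(y)$ be the first $i$ with $D_i(y)\ge j(b+1)$. Each level is overshot by less than 1, so
$$D_{\ell_j}(y)-D_{\ell_{j-1}}(y)>b\qquad(1\le j\le r'). \tag{8}$$
There are at most $n^{r'}\le2^{Nr'}$ possible sequences of cut points. One of them is therefore shared by a subfamily $A'$ with $|A'|\ge2^{-Nr'}|A|$. It divides the positions into blocks $J_j=(\ell_{j-1},\ell_j]$ and a remainder.

Fix a prefix of length $\ell_{j-1}$ that occurs in $A'$. By (8), each of its continuations on $J_j$ that occurs in $A'$ has conditional probability greater than $2^{b-|J_j|}$ under the uniform law on $A$. These continuations thus have density at most $2^{-b}$ in $\{0,1\}^{J_j}$.

Let $Y$ be uniform on $A'$, and let $W_1,\dots,W_{r'}$ be independent uniform seeds. Form $Z$ by adding $G_{W_j}$ to $Y$ on $J_j$ and leaving the remainder unchanged. Then $Z\in A\oplus P_r$. With subscripts denoting blocks, Lemmas 1 and 2(i) give
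$$H(Z_j\mid Z_{<j})\ge H(Z_j\mid Y_{<j},W_{<j})\ge H(Y_j\mid Y_{<j})+b-1 .$$
For the remainder, the same inequality holds without the term $b-1$. Summing over the blocks gives $H(Z)\ge\log|A'|+r'(b-1)$, and so
$$\operatorname{def}(A\oplus P_r)\le t-r'(b-1-N).$$

If $r'=r$, the right side is at most $t-2mr+6rN\le t-2mr+3m$. Otherwise $t<(r'+1)(b+1)$, and the right side is less than $b+1+r(N+2)\le4m$. ∎

LEMMA 4. *Let $r=upq$, with integers $u\ge0$ and $p,q\ge1$. Every $g\in P_r$ satisfies*
$$C(g)\le 2m\,u(q+1)+q2^p+O(rN+m\log^3m).$$

*Proof.* Compute the indicators of the $r$ intervals with $O(rN)$ gates. Arrange them in $u$ rows and $pq$ columns, and compute the disjunction of each row and each column with at most $2r$ gates. Divide the columns into $q$ groups of $p$. Within each group compute the disjunctions of all subsets of the column indicators, using $q2^p+O(1)$ gates in all.

Consider one of the $2m$ bits of the seed, as a function of $x$. Within a given row it is a disjunction of $q$ functions already computed, one from each group. Forming this disjunction, conjoining it with the row indicator, and joining it to the other rows costs at most $q+1$ gates. The whole seed therefore costs at most $2mu(q+1)$ gates. Outside the intervals the computed seed is zero.

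One copy of the network of Lemma 1 now computes $g$. ∎

### Proof of Theorem 1

We may assume that $k$ is large, since for bounded $k$ a suitable $K$ makes $\gamma(k)\le0$. Put $L=\log k$, and choose $m=2\cdot3^l$ with $k/L^4\le m<3k/L^4$. Set
$$p=\lfloor L-2\log L\rfloor,\quad q=\lceil L\rceil,\quad R=2mpq,\quad U=\Big\lfloor\frac{k(1-K_1/L)}{2m(q+1)}\Big\rfloor,$$
where $K_1$ is a large constant. Thus $R$ is the number of seed bits in one row of the table.

We have $m\ge NL^5$ and $Upq\le L^5/2$. Hence Lemma 3 applies with $r=upq$ for every $u\le U$. All terms but the first in Lemma 4 are $O(k/L)$. For $K_1$ large enough it follows that:

(∗) If $u+u'\le U$, the sum of a member of $P_{upq}$, a member of $P_{u'pq}$, and six functions $G_{a,z}$ belongs to $I_k$.

Let $B$ be the complement of $A\oplus I_k$. If $B$ is empty there is nothing to prove. Otherwise (5) is equivalent to
$$\operatorname{odds}(A)\operatorname{odds}(B)\le2^{-\gamma(k)}.$$
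For $u+u'\le U$, put $A_u=A\oplus P_{upq}$ and $B_{u'}=B\oplus P_{u'pq}$. By (∗), no sum of six functions $G_{a,z}$ carries a point of $A_u$ into $B_{u'}$. In particular the two sets are disjoint. The sum of six independent generators has bias at most $2^{-3b}$, so Lemma 2(ii) gives
$$\mu(A_u)\mu(B_{u'})\le2^{-6b}\le2^{-9m}. \tag{9}$$

Suppose that $\lceil\operatorname{def}(A)/R\rceil+\lceil\operatorname{def}(B)/R\rceil\le U$, and take these two integers for $u$ and $u'$. By Lemma 3, both $A_u$ and $B_{u'}$ have deficiency at most $4m$. This contradicts (9).

Consequently $\lfloor\operatorname{def}(A)/R\rfloor+\lfloor\operatorname{def}(B)/R\rfloor\ge U-1$. We can therefore choose $u+u'=U-1$ with $uR\le\operatorname{def}(A)$ and $u'R\le\operatorname{def}(B)$. Lemma 3 and disjointness give
$$1\ge\operatorname{odds}(A_u)\operatorname{odds}(B_{u'})\ge2^{(U-1)R-8m}\operatorname{odds}(A)\operatorname{odds}(B).$$
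Finally, for a suitable $K$,
$$(U-1)R-8m\ \ge\ kp\Big(1-\frac{K_1}L\Big)\frac q{q+1}-4mpq-8m\ \ge\ k(L-2\log L-K). \tag{10}$$
This proves the theorem. ∎

### Consequences

The first consequence is the Shannon–Lupanov law for an arbitrary test.

COROLLARY 1. *Let a test $A$ have $\mu(A)=2^{-t}$, where $t\ge N(\log t)^{10}$. For uniformly random labels $y$, with probability tending to 1 as $t\to\infty$, uniformly in $N$, $X$ and $A$,*
$$\frac t{\log t}<\min\{C(g):y\oplus g|_X\in A\}\le\Big\lceil\frac t{\log t}\Big(1+\frac{4\log\log t}{\log t}\Big)\Big\rceil .$$

*Proof.* For $k=\lfloor t/\log t\rfloor$, (2) gives $t-\log|I_k|\to\infty$; apply (3). For $k$ equal to the right side, the hypothesis of Theorem 1 holds and $\gamma(k)-t\to\infty$; apply (6). ∎

For example, the test of agreeing with a fraction $\frac12+\varepsilon$ of the labels has $t\sim(2/\ln2)\varepsilon^2n$ when $\varepsilon\to0$ and $\varepsilon^2n\to\infty$. In the stated range, this supplies for almost all labelings the leading constant in the bound of [8]. The corollary applies equally to weighted errors, or to simultaneous limits on the errors in any collection of subpopulations.

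COROLLARY 2. *For every $c\ge0$ and every $k$ admitted by Theorem 1,*
$$|I_{c+k+4}|\ge\tfrac12\min\{2^{2^N},\ 2^{\gamma(k)}|I_c|\}.$$

*Proof.* Apply (6) to $A=I_c$ on the whole cube, and use (1). ∎

The third consequence concerns natural proofs [21]. Call a property of Boolean functions *certifiable* if a nondeterministic network of size $2^{O(N)}$ recognizes it from the truth table. Rudich [22] conjectured that no certifiable property of density $1/2$ excludes all networks of some superpolynomial size.

COROLLARY 3. *Fix $0<\varepsilon<1$, let $N$ be large, and let $N^2\le c\le2^N/2N$. A certifiable property of density at least $2^{-(1-\varepsilon)c\log c}$ that excludes $I_c$ yields a certifiable property of density at least $1/2$ that excludes $I_{\lfloor\varepsilon c/3\rfloor}$. On the other hand, a certifiable property of density at least $2^{-(1+\varepsilon)c\log c}$ that excludes $I_c$ always exists.*

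*Proof.* Given the first property $A$, take $A\oplus I_k$ with $k=\lceil(1-\varepsilon/2)c\rceil$. It is certifiable by guessing the added network. Its density is at least $1/2$ by (6), and it excludes $I_{c-k-4}$ by (1).

For the second assertion (compare Chow [9]), impose $\lceil\log|I_c|\rceil+2$ random affine equations on the truth table. With positive probability they are linearly independent and no member of $I_c$ satisfies them all. ∎

Under Rudich's conjecture, then, $2^{-(1+o(1))c\log c}$ is the density at which the barrier begins for superpolynomial $c$.

For general tests, Corollary 1 must allow exceptional labelings: if $A$ is the complement of $I_k$, then $A\oplus I_k$ omits the zero labeling. For linear tests the exceptions can be removed.

PROPOSITION 1. *For $k$ as in Theorem 1, every solvable system of at most $\gamma(k)$ linear equations over $GF(2)$ in the values of a Boolean function has a solution in $I_k$.*

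*Proof.* Keep the parameters used for Theorem 1. By elimination, make the last unknowns of the equations distinct. Cut the cube into $2Upq$ intervals, each containing at most $m-2N-2$ of these last unknowns. This is possible because $2Upq(m-2N-2)\ge UR-4m\ge\gamma(k)$, by (10).

A nonempty sum of equations ending in a given interval involves a nonempty set $S$ of unknowns from that interval. At most $2^N\cdot2^{m-2N-2}$ sets arise in this way. Each satisfies (7) for fewer than $2^{N+1}$ values of $z$, so some $z$ satisfies (7) for none of them.

Use $G_{a_j,z}$ on the $j$th interval, with this common $z$. The contributions of that interval to the equations ending in it are linearly independent functions of $a_j$. Hence $a_1,a_2,\dots$ can be chosen in turn to satisfy the system. The table of Lemma 4 now has $2U$ rows but only $m$ output bits, so its cost is as before. ∎

Equations of the form $g(x_i)=y_i$ give back, in this range, the bounds of Lupanov and Sholomov. On the whole cube the resulting size is $(2^N/N)(1+(3\log N+O(1))/N)$, as in Lupanov's construction [23].

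## 4 MARGINAL CAPACITY AND AMBIGUOUS GENERALIZATION

The quantity $s(n,c)$ is an average over sets of conditions. When it is small it may be dominated by a few unusually favorable sets, so Theorem 1 cannot simply be averaged. We must move the conditions as well as the labels.

THEOREM 2. *For all sufficiently large $N$, and all integers $0\le n\le2^N$, $c\ge0$ and $1\le k\le2^N$,*
$$\frac{s(n,c+k)}{1-s(n,c+k)}\ \ge\ \Big(\frac k{N^8}\Big)^k\frac{s(n,c)}{1-s(n,c)}. \tag{11}$$

A Boolean function $g$ acts on $\Omega_n$ by a *move* of kind $v$, for each $v\in\{0,1\}^N$.

The move of kind $0$ adds $g$ to the specified labels. For $v\ne0$, fix a coordinate $i$ with $v_i=1$, and represent the pair $\{x,x\oplus v\}$ by $\bar x=x\oplus x_iv$. The move of kind $v$ replaces $e$ by $e\circ\pi_g$, where
$$\pi_g(x)=x\oplus g(\bar x)v.$$
It exchanges the two entries in each pair selected by $g$.

Every move is an involution and changes $C(e)$ by at most $C(g)+8N$.

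Call an orbit under all moves of one kind a *fiber* of that kind. Each fiber can be identified with a cube $\{0,1\}^X$ on which $g$ acts by adding $g|_X$. For kind $0$, the set $X$ consists of the specified points. For kind $v\neq0$, it consists of the representatives of the pairs whose two entries differ. Theorem 1 therefore applies within each fiber.

Given $A\subseteq\Omega_n$, a kind, and $e\in A$, let $d(e)$ be the deficiency of $A$ within the fiber of $e$. Then $0\le d(e)\le2^N$.

LEMMA 5. *If $A\subseteq\Omega_n$ has finite deficiency $t$, then for some kind the mean of $d(e)$ over $A$ is at least $t/208N$.*

*Proof.* Put $M=2^N$. Let $e$ be uniform on $A$, and let $S$ be its set of specified points. Then
$$t=\Big[\log\binom Mn-H(S)\Big]+\big[n-H(e\mid S)\big].$$
The second bracket is the mean of $d$ for kind $0$. We may therefore assume that the first bracket, $t_1$, is at least $t/2$.

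For $v\ne0$, exchange the entries in each pair according to an independent fair coin, obtaining $e'$ with specified set $S'$. The evidence $e'$ is uniform on the fiber of $e$, so the mean of $d$ is $H(e')-H(e)$. Conditioning on the coins shows that $H(e'\mid S')\ge H(e\mid S)$. The mean of $d$ is thus at least $H(S')-H(S)$.

List in uniformly random order the points of $S$ if $n\le M/2$, and of its complement otherwise. Call the list $\xi=(\xi_1,\dots,\xi_\nu)$, where $\nu\le M/2$, and let $\eta$ be its image under the exchanges. Both lists are uniformly ordered given their underlying sets. Hence
$$H(S')-H(S)=H(\eta)-H(\xi)\ge\sum_j\big[H(\eta_j\mid\eta_{<j},\xi_{<j})-H(\xi_j\mid\xi_{<j})\big], \tag{12}$$
while
$$t_1=\sum_j\big[\log(M-j+1)-H(\xi_j\mid\xi_{<j})\big]. \tag{13}$$

Fix $\xi_{<j}$. Let $W$ be the set of the $w=M-j+1\ge M/2$ unused points, and let $\phi$ be the conditional law of $\xi_j$ on $W$. Put $\rho=\sum_{x\in W}\sqrt{\phi(x)/w}$, so that $0\le\rho\le1$.

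Conditioning further on $\eta_{<j}$ fixes only the coins of the pairs that meet $\xi_{<j}$. Up to a relabeling of points, the law of $\eta_j$ is then $\phi$ averaged within each pair contained in $W$. By Pinsker's inequality, averaging two masses $\alpha,\beta$, not both zero, increases entropy by at least
$$\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}\ge\tfrac12(\sqrt\alpha-\sqrt\beta)^2 .$$
Each pair of points of $W$ occurs for exactly one $v$. The increase, averaged over $v\ne0$, is therefore at least
$$\frac1{2M}\sum_{\{x,x'\}\subseteq W}\Big(\sqrt{\phi(x)}-\sqrt{\phi(x')}\Big)^2=\frac w{2M}(1-\rho^2)\ge\frac{1-\rho^2}4. \tag{14}$$

For $0\le z\le M$ we have
$$z\ln z-z+1\le9N(\sqrt z-1)^2.$$
Indeed, the left side is at most $(z-1)^2\le9(\sqrt z-1)^2$ when $z\le4$, and at most $z\ln z\le4N(\sqrt z-1)^2$ when $z\ge4$. Put $z=w\phi(x)$ and average over $W$. This gives
$$\log w-H(\phi)\le\frac{18N(1-\rho)}{\ln2}\le26N(1-\rho^2). \tag{15}$$

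By (12)–(15), the average of $H(S')-H(S)$ over $v\ne0$ is at least $t_1/104N\ge t/208N$. ∎

*Proof of Theorem 2.* We may assume $k>N^8$. A *step of size $\sigma$* replaces a set $A$ by the set $A'$ of its images under all $g\in I_\sigma$, using the kind supplied by Lemma 5. Its *cost* is $\sigma+8N$. The complexity of each member of $A'$ differs from that of some member of $A$ by at most this cost.

All sizes used below are at least $N^3$, so Theorem 1 applies for large $N$. Using (6) in each fiber gives
$$\frac{|A'|}{|A|}\ge E\,\frac{2^{d(e)}}{1+2^{d(e)-\gamma(\sigma)}}, \tag{16}$$
where $e$ is uniform on $A$. Now set
$$\sigma=\lfloor k/N^5\rfloor,\qquad t_0=\lceil416N\gamma(\sigma)\rceil=O(k/N^3).$$

*Sets of large deficiency.* Suppose $\operatorname{def}(A)\ge t_0$. Then $Ed\ge2\gamma(\sigma)$. Since $d\le2^N$, at least a fraction $2^{-N}$ of $A$ has $d\ge\gamma(\sigma)$. By (16), a step of size $\sigma$ multiplies $|A|$ by at least $2^{\gamma(\sigma)-N-1}$.

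*Sets of small deficiency.* Suppose $1/2\le t=\operatorname{def}(A)\le t_0$, and take a step of size $t_0$. We have $\gamma(t_0)\ge t+N$. Also $E2^d\le2^t$, since $|A|\,E2^d$ is the total size of the fibers meeting $A$. Applying Jensen's inequality to (16), with $t_0$ in place of $\sigma$, gives
$$\log\frac{|A'|}{|A|}\ge Ed-2E2^{d-\gamma(t_0)}\ge\frac t{208N}-2^{1-N}\ge\frac t{416N}.$$
After $O(N\log t_0)=O(N^2)$ such steps the deficiency is below $1/2$, so the density exceeds $1/2$. The total cost of these steps is at most $K_2k/N$, for an absolute constant $K_2$.

*Combining the steps.* Let $A=\{e:C(e)\le c\}$ and $B=\{e:C(e)>c+k\}$. We may assume that $B$ is nonempty. The two sets remain disjoint under steps of total cost at most $k$. Put
$$j=\Big\lfloor\frac{k(1-2K_2/N)}{\sigma+8N}\Big\rfloor,$$
and perform up to $j$ steps of size $\sigma$, each on one of the two sets whose current deficiency is at least $t_0$.

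All $j$ steps can be performed. Otherwise both deficiencies would fall below $t_0$, and the remaining allowance would bring both densities above $1/2$, contradicting disjointness. It follows that the original sets satisfy
$$\operatorname{odds}(A)\operatorname{odds}(B)\le2^{-j(\gamma(\sigma)-N-1)}.$$

We have $j\ge(k/\sigma)(1-O(1/N))$, $\log\log\sigma\le\log N$, and $\log k\le N$. Hence
$$j(\gamma(\sigma)-N-1)\ge k(\log k-7\log N-O(1))\ge k\log(k/N^8).$$
This is (11). ∎

We can now relate marginal capacity to ambiguity. Write $\Gamma(k)=k\log(k/N^8)$.

THEOREM 3. *Let $N$ be sufficiently large.*

*(i) For every $c\ge0$ and $1\le k\le2^N$ with $n_{c+k}<2^N$,*
$$n_{c+k}-n_c\ >\ \Gamma(k)-2+\sum_{n=n_c}^{n_{c+k}}\log\big(1+P_a(n,c)\big). \tag{17}$$

*(ii) Let $N^9\le k\le c_0\le2^N/4N$. The average of $P_a(n,c)$ over $c_0\le c<2c_0$ and $n_c\le n<n_c+\lfloor\Gamma(k)\rfloor$ is at most*
$$\frac{\log(c_0/k)+O(\log N)}{\log(k/N^8)}. \tag{18}$$

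*Proof.* (i) Put $n^*=n_{c+k}+1$. Then $s(n^*,c+k)<1/2$, so Theorem 2 gives $s(n^*,c)<2^{-\Gamma(k)}$. On the other hand, $s(n_c,c)\ge1/2$ and (4) give
$$\log s(n^*,c)\ge-1-(n^*-n_c)+\sum_{n=n_c}^{n^*-1}\log(1+P_a(n,c)).$$
Comparing the two bounds proves (17).

(ii) Since $s(n,c)\le|I_c|2^{-n}$, (2) gives $n_c\le c(\log c+O(1))<2^N$ for $c_0\le c\le3c_0$. Part (i), applied to $c$ gates added to none, gives $n_c>\Gamma(c)-2$. Throughout this range, therefore,
$$n_c=c\log c_0+O(c_0\log N).$$
The increments telescope:
$$\frac1{c_0}\sum_{c=c_0}^{2c_0-1}(n_{c+k}-n_c)=\frac1{c_0}\sum_{j=0}^{k-1}(n_{2c_0+j}-n_{c_0+j})=k(\log c_0+O(\log N)).$$
The average over $c$ of the sum in (17) is thus at most $k(\log(c_0/k)+O(\log N))$.

By (17), each of these sums has at least $\lfloor\Gamma(k)\rfloor$ terms, all nonnegative. Keep the first $\lfloor\Gamma(k)\rfloor$ terms, use $\log(1+P)\ge P$ for $0\le P\le1$, and divide by their number. ∎

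Part (i) shows that the capacity has no long plateaus. For superpolynomial $k$, adding $k$ gates accommodates at least $(1-o(1))k\log k$ further observations at every complexity $c$, until the cube is exhausted.

For part (ii), let $c_0$ be superpolynomial in $N$ and take $k=\lceil c_0^{1-\varepsilon}\rceil$, with $0<\varepsilon<1$ fixed. The mean ambiguity over the first $c_0^{1-\varepsilon+o(1)}$ observations beyond capacity is then at most $\varepsilon/(1-\varepsilon)+o(1)$. Pearl's estimate [2, Eq. 28] bounds the total ambiguity by $O(c\log N)$, which says nothing about so short a window. For the perceptron, Cover's formula keeps the ambiguity at $1-o(1)$ throughout any $o(c)$ observations beyond capacity.

## 5 DISCUSSION

Pearl concluded that his measures of credibility depend on the number of models in a language and not on their nature. For his upper bounds this is true of every language. Theorem 1 shows that networks also satisfy the converse: their number determines, to first order in the exponent, their chance of passing any test on the pattern of errors by accident. An experimenter who allows corrections of $k\ge N(\log k)^9$ gates must discount about $k\log k$ bits of evidence, and no choice of such a test reduces the discount. The perceptron example shows that this converse depends on the language.

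Intermediate variables matter here, because forming $f\oplus g$ uses $f$ twice. Take the whole cube, and let $A$ consist of the labelings with at most $n/2-n^{2/3}$ ones. Its deficiency is $\Theta(n^{1/3})$, so corrections of $o(n^{1/3})$ gates reach almost every labeling.

Suppose instead that a member of $A$ is substituted for a single leaf of an AND, OR, NOT formula, chosen from any fixed collection of $2^{\sqrt n}$ formulae. Each formula takes fixed values on some set $Z$. Outside $Z$ it either copies the member throughout or negates it throughout. With probability at least $1-2^{-\sqrt n}$, a random labeling contradicts the fixed values of every formula with $|Z|\ge2\sqrt n$. The other formulae produce only labelings whose weight differs from $n/2$ by at least $n^{2/3}-2\sqrt n$. Almost no labeling is reached. Our argument therefore does not extend to Pearl's language of formulae, for which we make no claim about capacity or ambiguity.

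Two limitations remain for networks. We do not claim that the term $2\log\log k$ in Theorem 1 is best possible. Also, gates added to an existing network may reuse its internal values, so they may be worth $\log c$ bits each, where an independent correction yields $\log k$. We have no matching upper bound on $n_{c+k}-n_c$ for an individual $c$. For this reason Theorem 3(ii) is an average, and it does not determine $P_a(n,c)$ at each point. By (17), such an upper bound would immediately bound the ambiguity for that individual complexity.
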